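# SUFFICIENTLY SCATTERED POLYTOPIC MATRIX FACTORIZATION IS HARD FOR EVERY POLYTOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polytopic Matrix Factorization (PMF) recovers latent vectors from linear mixtures by using a polytope that contains them. For sufficiently scattered data, a symmetry condition decides which polytopes give a unique answer. We ask which polytopes also allow the answer to be computed efficiently, and show that none does. Under the randomized exponential time hypothesis, the worst-case time for $N$ samples is $N^{\Theta(r)}$ for each polytope of large dimension $r$ that admits such data. With polynomially many facets, the problem is NP-hard under randomized reductions. These lower bounds hold even for choosing between two given mixing matrices. We then show that borderline scattering is not the cause. For a class containing the cube, the simplex and the Cartesian powers of any fixed polytope, hardness persists when the data cover the polytope throughout a polylogarithmic enlargement of its inscribed ellipsoid. Unless NP has randomized quasi-polynomial algorithms, not even one direction weakly correlated with a facet normal can then be found efficiently.

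***Index Terms*—** Polytopic Matrix Factorization, Determinant Maximization, Sufficient Scattering, Computational Complexity

## 1. INTRODUCTION

Many structured factorizations identify latent vectors through the set in which they lie. Nonnegative Matrix Factorization (NMF) uses the orthant or the simplex, and bounded and sparse component analysis use norm balls. Tatli and Erdogan [1, 2] extended this principle to general polytopes. Their sufficient scattering condition asks the convex hull of the latent vectors to contain the Maximum Volume Inscribed Ellipsoid (MVIE) of the polytope, with prescribed tangencies. They proved that determinant maximization then recovers the factors, provided that all linear symmetries of the polytope are signed permutations. The same polytopes qualify under the much stronger assumption that the data contain every vertex. The reference [3] gives a test for this symmetry condition.

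These results leave open whether the factors can be computed efficiently, a question raised for the simplex in [4, 5]. Separable NMF has a polynomial time algorithm, whereas general NMF [6] and the smallest enclosing simplex problem [7] are hard. Those lower bounds concern data with no scattering guarantee. Checking sufficient scattering is NP-hard [8], but this does not exclude fast recovery when scattering is promised. The provably correct method of [9] for the simplex enumerates the facets of the data hull. Finally, [10, 11] strengthen sufficient scattering by enlarging the reference ellipsoid, and [11] derives robustness to noise from the resulting margin.

The freedom offered by [1] suggests two routes to an efficient algorithm: choose a better polytope, or demand a margin. Theorem 1 rules out the first route for every polytope. Theorem 2 rules out the second for a broad class of polytopes, up to polylogarithmic enlargement factors. We also find that sufficiently scattered data exist only when every facet touches the MVIE, a hypothesis that the necessity part of [1, Theorem 2] needs.

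Our reductions have antecedents in norm maximization over polytopes. Products of polygons encode large alphabets in [12], and inapproximability is proved in [13]. Encoding a witness as a low degree polynomial comes from probabilistically checkable proofs [14]. The added difficulty here is that the *whole* set of maximizers must be a rotated copy of a prescribed configuration. To obtain a margin, we also need an exact convex containment, although low degree tests give only approximate information.

Section 2 describes the data model and the computational task. Section 3 collects definitions and auxiliary facts. Section 4 proves the two theorems, Section 5 applies them to the polytopes of [1], and Section 6 concludes. Table 1 lists the notation.

| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm, or operator norm |
| $\mathcal B_p$ | unit $\ell_p$ ball |
| $X^*$ | $\{z:\langle x,z\rangle\le1\text{ for all }x\in X\}$ |
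| $\Pi_L$ | orthogonal projection onto $L$ |
| $\mathcal E_{\mathcal P}$, $g$ | MVIE of $\mathcal P$ and its center |
| $\mathbb E_l$ | uniform average over $l$ |

Table 1: Notation

## 2. PMF DATA MODEL

We observe
$$\mathbf Y=\mathbf H_g\mathbf S_g,$$
where $\mathbf H_g\in\Re^{M\times r}$ has full column rank and the $N$ columns of $\mathbf S_g$ lie in a known full-dimensional polytope $\mathcal P\subset\Re^r$ with $m$ facets. The Det-Max problem maximizes $\det(\mathbf S\mathbf S^T)$ over factorizations $\mathbf Y=\mathbf H\mathbf S$ whose latent columns lie in $\mathcal P$. Under sufficient scattering, every optimum satisfies
$$\mathbf H(\mathcal P)=\mathbf H_g(\mathcal P) \tag{1}$$
by [1, proof of Theorem 2]. A *solver for $\mathcal P$* is an algorithm that, on every sufficiently scattered input, finds an $\mathbf H$ satisfying (1) with probability at least $2/3$.

A linear change of coordinates puts $\mathcal P$ in *normalized form*: $\mathcal E_{\mathcal P}=g+\mathcal B_2$, with $g$ on a coordinate axis, and
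$$\mathcal P_0:=\mathcal P-g=\{x:\langle a_i,x\rangle\le1,\ i=1,\dots,m\},\qquad \|a_i\|\le1 .$$
We call the $a_i$ the *normals*, and put $W=\operatorname{span}(g)$ and $V=W^\perp$. In our hard instances, $M=r$ and $\mathbf H_g$ is orthogonal and fixes $g$. The MVIE of the observed hull is therefore known to the solver.

Inputs have entries in a real number field containing the normalized form. Every rational polytope has such a form. For a sequence of polytopes, we assume that these forms are computable in time polynomial in $m$ and $r$, over fields of bounded degree. All auxiliary choices below, including the orthogonal matrices, can be rounded to rational ones of polynomial bit length.

## 3. FUNDAMENTAL DEFINITIONS AND PROPERTIES

Let $\mathcal K=\operatorname{conv}(\mathbf S_g)-g$.

**Definition 3.1.** *Scattering Conditions: The data model is*

- *strongly scattered [1] if $\mathcal K=\mathcal P_0$;*
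- *sufficiently scattered [1] if $\mathcal K\supseteq\mathcal B_2$ and the unit vectors in $\mathcal K^*$ are exactly $a_1,\dots,a_m$;*
- *$\lambda$-scattered if $\mathcal K\supseteq\mathcal P_0\cap\lambda\mathcal B_2$.*

The last condition carries the margin of [10, 11] over to general polytopes.

**Definition 3.2.** *Tangential Polytope: $\mathcal P$ is tangential if $\|a_i\|=1$ for all $i$.*

**Definition 3.3.** *$(\lambda,k)$-Regular Polytope: For $\lambda\ge1$ and $k\ge2$, $\mathcal P$ is $(\lambda,k)$-regular if*

- *for each $x\in\mathcal P_0\cap\lambda\mathcal B_2$, the normals with $\langle a_i,x\rangle>1-1/k$ span a subspace of dimension at most $k$; and*
- *each normal either lies in $W$ or satisfies $\|\Pi_Wa_i\|\le1/(2\lambda)$.*

The first requirement keeps corners of high codimension away from the MVIE. The second is automatic when $g=0$.

**Lemma 1.** *On Scattering and Tangency: Let $r\ge2$.*

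*(a) Sufficiently scattered models exist if and only if $\mathcal P$ is tangential.*

*(b) If $\mathcal P$ is tangential and $\lambda>1$, every $\lambda$-scattered model is sufficiently scattered.*

*(c) Let $H$ be orthogonal with $Hg=g$, and let $X$ be finite. If the unit vectors in $X^*$ are exactly $Ha_1,\dots,Ha_m$, then the points of $g+X$ are the observations of a sufficiently scattered model with $\mathbf H_g=H$.*

*Proof.* For (b), let $z$ be a unit vector that is not a normal. Then $\langle a_i,z\rangle<1$ for all $i$, so $(1+\eta)z\in\mathcal K$ for small $\eta>0$. Hence $z\notin\mathcal K^*$.

In (a), necessity is immediate from the definition. Sufficiency follows from (b) with $\mathcal K=\mathcal P_0$.

For (c), $X^*$ is convex and has $0$ in its interior. If it had a point outside $\mathcal B_2$, it would contain infinitely many unit vectors. Thus $X^*\subseteq\mathcal B_2$, which gives $\operatorname{conv}(X)\supseteq\mathcal B_2$. Also, $Ha_i\in X^*$ for all $i$ gives $X\subseteq H(\mathcal P_0)$. □

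For example, a square with slightly truncated corners has no sufficiently scattered data. The identifiability assertion in [1, Theorem 2] is then vacuously true, whatever the symmetries are.

**Lemma 2.** *Covering the Sphere Away from a Finite Set: Let $A$ be a finite set of unit vectors with $0\in\operatorname{conv}(A)$, and let $0<d\le1$. In randomized time $\operatorname{poly}(|A|,r,\log(2/d))$ one can find, with probability $0.95$, a finite set $X_0$ such that $X_0^*$*

- *contains every point within distance $d^2/(16\sqrt r)$ of $A$, and*
- *contains no unit vector at distance at least $d$ from $A$.*

*Proof.* For $\|x\|\le3\sqrt r$, define
$$s(x)=\frac{x}{\max_{a\in A}\langle x,a\rangle+d^2/5},$$
and put $s(x)=0$ otherwise. Any set of such points has the first property, because $3/16<1/5$.

Let $\beta=\sqrt{2\ln(4|A|)}$. Consider a unit vector $z$ whose nearest point $a\in A$ is at distance $d'\ge d$. Take a power of two $\tau\in[d'/(8\beta),d'/(4\beta)]$, and let $\zeta$ be standard Gaussian. With probability at least $1/2$, we have $\|\zeta\|\le2\sqrt r$ and $\langle\zeta,z-a'\rangle\ge-\beta\|z-a'\|$ for all $a'\in A$. For $x=z+\tau\zeta$, this implies
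$$\langle x,z-a'\rangle\ge\tfrac12\|z-a'\|^2-\tau\beta\|z-a'\|\ge d^2/4 ,$$
and hence $\langle s(x),z\rangle>1$.

The likelihood ratio of $\mathcal N(z,\tau^2I)$ to $\mathcal N(a,\tau^2I)$ has second moment $e^{d'^2/\tau^2}\le(4|A|)^{128}$. By Cauchy–Schwarz, the event $\langle s(x),z\rangle>1$ has probability at least $(4|A|)^{-128}/4$ under $\mathcal N(a,\tau^2I)$.

Only $O(|A|\log(2/d))$ pairs $(a,\tau)$ occur. For each pair, draw polynomially many $x$ from $\mathcal N(a,\tau^2I)$ and put $s(x)$ into $X_0$. Halfspaces have VC dimension $r+1$, so by the $\varepsilon$-net theorem [15] these points serve all $z$ simultaneously. □

**Lemma 3.** *Low Degree Testing and Decoding: There is a constant $C_0$ with the following property. Let $0<\eta\le1$, let $q\ge(2tD/\eta)^{C_0}$ be prime, and let $f:\mathbb F_q^t\to\mathbb F_q$.*

*(a) [16] Suppose that the best agreement of $f$ with a univariate polynomial of degree at most $D$ on a line, averaged over all lines, is at least $\eta$. Then some polynomial of total degree at most $D$ agrees with $f$ on at least a fraction $(\eta/2)^{C_0}$ of $\mathbb F_q^t$.*

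*(b) [17] All polynomials of total degree at most $D$ having agreement at least $\eta$ with $f$ can be listed in randomized time $\operatorname{poly}(q^t)$.*

We reduce from *Unique 3-SAT*, the task of solving a 3-CNF formula that has exactly one satisfying assignment. A randomized polynomial time algorithm for it gives $\mathrm{NP}=\mathrm{RP}$, and a quasi-polynomial one puts NP in randomized quasi-polynomial time [18]. Under the randomized exponential time hypothesis (rETH), there is $c_0>0$ such that instances with $\nu$ variables cannot be solved in time $O(2^{c_0\nu})$ [19].

## 4. COMPLEXITY OF GENERALIZED PMF

We first record the upper bounds supplied by known methods.

For strongly scattered data, linear programming finds the vertices of $\mathbf H_g(\mathcal P)$. Matching them to the vertices of $\mathcal P$ is a colored graph isomorphism problem (cf. [3]), which takes quasi-polynomial time [20]. For fixed $\mathcal P$, the total time is polynomial in $N$ with an exponent independent of $r$.

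For sufficiently scattered data and fixed $\mathcal P$, the method of [9] takes time $N^{O(r)}$. One enumerates the facets of $\operatorname{conv}(\mathbf Y)$ and computes its MVIE [21]. The tangent facets are exactly those of $\mathbf H_g(\mathcal P)$, and they can be matched to the facets of $\mathcal P$ by exhaustion.

The first theorem shows that this gap is real for every polytope. A *prohibition* forbids one combination of values of one, two or three variables.

**Theorem 1.** *Encoding Constraint Systems in Sufficiently Scattered Data: Let $\mathcal P$ be tangential, $r\ge5$ and $n=\lfloor(r-1)/4\rfloor$. Let $R_0,R_1$ be orthogonal matrices fixing $g$, and let $0<\eta<1$. Let $\Phi_0,\Phi_1$ be systems of at most $p$ prohibitions on $n$ variables with $q\ge4$ values. Suppose that they have exactly one solution between them, and that it belongs to $\Phi_\beta$.*

*A randomized algorithm that does not know $\beta$ produces, with probability $0.9$, the observations of a sufficiently scattered model for $\mathcal P$ with*
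$$\|\mathbf H_g-R_\beta\|\le\eta .$$
*Its running time is $p+q$ times a polynomial in $\log q$, $\log(1/\eta)$ and the description lengths of $\mathcal P,R_0,R_1$. The bit $\beta$ can be read from the facets of $\mathbf H_g(\mathcal P)$.*

*Proof.* We write down linear inequalities in a variable $z$, all strictly satisfied at $z=0$. Each can be scaled to the form $\langle x,z\rangle\le1$, and so defines a data point $x$. We will then apply Lemma 1(c).

*Step 1: General position.* Perturb $R_1$ on $V$ by at most $\eta/2$ so that the sets $A_b=R_b\{a_1,\dots,a_m\}$, $b=0,1$, share only vectors in $W$. Put $A=A_0\cup A_1$. Choose mutually orthogonal four-dimensional subspaces $V_1,\dots,V_n\subseteq V$ such that every $a\in A\setminus W$ has a nonzero projection on each of them. Both requirements exclude only proper algebraic subsets, so random choices succeed.

Let $\delta\le1$ be a positive lower bound on the distances between points of $A$. Set
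$$L=4/\delta^2,\quad \Lambda=4L\sqrt r,\quad d=1/(2\Lambda),\quad 0<\epsilon\le\min\{\eta/2,\ d^2/(16\sqrt r)\}.$$

*Step 2: Rotations indexed by assignments.* Choose distinct unit vectors $p_1,\dots,p_q\in\Re^2$ whose convex hull contains the disc of radius $1/2$. Identify each $V_l$ with the quaternions. Let $I_l,J_l$ be left multiplication by $\mathrm i,\mathrm j$ on $V_l$, extended by zero on $V_l^\perp$. For an assignment $y$, let $Q_y$ act on $V_l$ as
$$\cos\epsilon\,\mathrm{Id}+\sin\epsilon\,(p_{y_l,1}I_l+p_{y_l,2}J_l),$$
and as the identity on the orthogonal complement of these subspaces. Then $Q_y$ is orthogonal, fixes $g$, and satisfies $\|Q_y-I\|\le\epsilon$.

For $a\in A\setminus W$, we have
$$Q_ya=c+\sum_lB_lp_{y_l},\qquad c=a-(1-\cos\epsilon)\sum_l\Pi_{V_l}a,\qquad B_l=\sin\epsilon\,[\,I_la\ \ J_la\,].$$
The columns of all the $B_l$ are mutually orthogonal and orthogonal to $c$. The two columns of $B_l$ have a common length $\rho_l>0$, and $\rho^2:=\sum_l\rho_l^2=1-\|c\|^2\le\epsilon^2$. Thus all the candidates $Q_ya$ lie in the single hyperplane $c+c^\perp$.

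*Step 3: Inequalities attached to a normal.* Suppose $a\in A_b\setminus W$. Let $\omega$ be the minimum of $1/2$ and the numbers $1-\langle p_\alpha,p_{\alpha'}\rangle$, $\alpha\ne\alpha'$. Let $Z_a\subset c^\perp$ consist of the points $t=\sum_lB_lt_l$ with $t_l\in\operatorname{conv}(p_1,\dots,p_q)$ and
$$\sum_{l\in J}\langle p_{\alpha_l},t_l\rangle\le|J|-\omega \tag{2}$$
for every prohibited combination $(\alpha_l)_{l\in J}$ of $\Phi_b$. Every $t\in Z_a$ has $\|t\|\le\rho$. Equality holds exactly when $c+t=Q_ya$ for a solution $y$ of $\Phi_b$. For $a\in A\cap W$, use $c=a$, $\rho=0$ and $Z_a=\{0\}$.

Describe $Z_a$ inside $c^\perp$ by inequalities $\langle e,t\rangle\le b_e$ with $1/2\le\|e\|\le1$ and $b_e\ge0$. These are the polygon sides, the inequalities (2), and two opposite inequalities for each vector of an orthogonal basis of the remaining directions. Writing $z=(1-h)c+t$ with $t\perp c$, impose
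$$h\ge0,\qquad \langle e,t\rangle\le b_e+Lh\quad\text{for all }e. \tag{3}$$
The origin has $h=1$ and $t=0$, so it satisfies (3) strictly. Since $\big\|c/\|c\|^2-a\big\|\le2\epsilon^2$, every unit vector $z$ satisfies
$$\big|h-\tfrac12\|z-a\|^2\big|\le2\epsilon^2. \tag{4}$$

If $z=Q_ya'$ with $a'\in A\setminus\{a\}$, then (4) gives $h\ge\delta^2/4$. Hence $Lh\ge1\ge\langle e,t\rangle$, and (3) holds for every $y$.

Now let $z$ be a unit vector with $\|z-a\|\le d$ that satisfies (3). By (4), $0\le h\le1/(4\Lambda^2)$. The term $Lh$ moves each bounding hyperplane of $Z_a$ by at most $2Lh$. The $l$th polygon has inradius at least $\rho_l/2$, so its relaxed version lies in the disc of radius $\rho_l+4Lh$. Consequently $\|t\|\le\rho+\Lambda h$, and
$$1=\|z\|^2\le1-h\big[(2-h)(1-\rho^2)-2\rho\Lambda-\Lambda^2h\big].$$
The bracket is positive, so $h=0$ and $t\in Z_a$. Therefore $z=Q_ya$ for a solution $y$ of $\Phi_b$, or $z=a$ if $a\in W$.

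*Step 4: The rest of the sphere.* Let $X$ consist of the data points defined by (3) for all $a\in A$, together with the set $X_0$ of Lemma 2. Let $y$ be the unique solution.

Every point of $Q_yA_\beta$ satisfies all the inequalities. Step 3 excludes every other unit vector within distance $d$ of $A$, and Lemma 2 excludes those farther away. Lemma 1(c) therefore applies with $H=Q_yR_\beta$.

Each system (3) has at most $nq+p+2r+1$ inequalities, which gives the running time. Finally, a facet normal $Q_ya$ with $a\notin W$ is within $\epsilon$ of $A_\beta$ and at distance at least $\delta-\epsilon$ from $A_{1-\beta}$. This reveals $\beta$. □

**Corollary 1.** *No Polytope Admits an Efficient Solver:*

*(a) Under rETH, there are absolute constants $c>0$ and $r_0$ such that no tangential polytope of dimension $r\ge r_0$ has a solver with running time $O(N^{cr})$ times a polynomial in the bit length of the entries. The solver and the implied constants may depend on the polytope.*

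*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no sequence of tangential polytopes $\mathcal P_r\subset\Re^r$ with polynomially many facets has a polynomial time solver.*

*Both bounds also apply to algorithms that only determine $\beta$ in Theorem 1.*

*Proof.* Given a uniquely satisfiable formula with $\nu$ variables, divide the variables into $n$ groups. Regard each group as one variable with $q=\max\{4,2^{\lceil\nu/n\rceil}\}$ values, and prohibit unused values. The clauses give $p=O(n^3q^3)$ prohibitions.

Form $\Phi_b$ by also requiring a chosen Boolean variable to equal $b$. Theorem 1 and the solver reveal its value, and repetition makes the error probability small. Do this for every variable and verify the resulting assignment.

For fixed $\mathcal P$ with $r\ge20$, we have $n\ge r/5$. The total time is then $\operatorname{poly}(\nu)\,(2^{15\nu/r}+2^{15c\nu})$, which contradicts rETH when $c=c_0/16$ and $r\ge16/c_0$. For (b), take $r=4\nu+1$. □

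The instances of Theorem 1 are only barely sufficiently scattered, because the rejected candidate nearly fits the data. The next theorem removes this feature.

**Theorem 2.** *Hardness of Weak Recovery with a Large Scattering Margin: There is an absolute constant $C$ with the following property. Let $\mathcal P$ be $(\lambda,k)$-regular, and let $\kappa$ be an integer with*
$$\max\{C,\lambda,k,\ln(mr)\}\le\kappa\le r^{1/C}.$$
*From a uniquely satisfiable 3-CNF formula with at most $r^{1/C}$ variables, one can construct, with probability $0.9$ and in time $\exp(\kappa^C)$, the observations of a $\lambda$-scattered model for $\mathcal P$. Its mixing matrix $\mathbf H_g$ is orthogonal and fixes $g$. Given any unit vector $v\in V$ such that*
$$\langle v,\mathbf H_ga_i\rangle\ge1/\kappa\quad\text{for some }i, \tag{5}$$
*one can find the satisfying assignment in randomized time $\exp(\kappa^C)$.*

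*Proof.* We encode the assignment as a polynomial $c$ and let each value of $c$ select the rotation of one coordinate block. The data points will express local consistency conditions on these rotations.

Fix constants $C_0\ll C_1\ll C_2\ll C_3\ll C$, each sufficiently large in terms of its predecessors. The constants in $O(\cdot)$ are absolute and independent of them.

*Step 1: The code.* Put
$$D=\kappa^2,\qquad\xi=\kappa^{-5},\qquad\epsilon=\kappa^{-C_1},\qquad\sigma=(8\lambda k\epsilon)^{1/2}.$$
Take a prime $q\in[\kappa^{C_2},2\kappa^{C_2}]$, so that $D/q\le\epsilon\le\sigma\le\xi$. Let $t$ be the largest integer with $q^t\kappa^{C_3}\le\dim V$, and put $n=q^t$. Then $4\le t\le\kappa$.

Below, "polynomial" means a polynomial over $\mathbb F_q$ of total degree at most $D$. Arbitrary values on the grid $\{l\in\mathbb Z_{\ge0}^t:\sum_jl_j\le D\}$ are interpolated by exactly one polynomial. This grid has $\binom{D+t}{t}\ge\kappa^t\ge r^{1/C}$ points.

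Place the variables of the formula at grid points. Require Boolean values there, zero at the unused grid points, and satisfaction of the clauses. Each requirement involves at most three points. Exactly one polynomial $c$ meets them all.

A *flat* is a three-dimensional affine subspace $T\subset\mathbb F_q^t$. A polynomial on $T$ is *admissible* if it meets every requirement whose points all lie in $T$. Distinct polynomials on $T$ agree on at most a fraction $D/q\le\epsilon$ of it.

*Step 2: The hidden rotation.* Split $V$ into $n$ coordinate blocks indexed by $l\in\mathbb F_q^t$, with dimensions differing by at most one. These dimensions lie between $\kappa^{C_3}$ and $q\kappa^{C_3}$. For $z\in\Re^r$ with blocks $z_l$, write $z^{[l]}=(\Pi_Wz,\sqrt n\,z_l)$. Then
$$\langle z,z'\rangle=\mathbb E_l\langle z^{[l]},z'^{[l]}\rangle.$$

Choose independent Haar orthogonal matrices $O$ on $V$ and $U_{l,y}$ on block $l$, for all $l$ and all $y\in\mathbb F_q$. Define
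$$M_{l,y}u=\big(\Pi_Wu,\ \sqrt n\,U_{l,y}(O\Pi_Vu)_l\big),\qquad M_l=M_{l,c(l)}.$$
Let $R$ be the orthogonal matrix determined by $(Ru)^{[l]}=M_lu$. It fixes $g$ and will be $\mathbf H_g$.

With probability $0.9$, the bound
$$\Big|\langle M_{l,y}u,M_{l,y'}u'\rangle-\langle\Pi_Wu,\Pi_Wu'\rangle-\mathbf 1_{y=y'}\langle\Pi_Vu,\Pi_Vu'\rangle\Big|\le\epsilon\|u\|\|u'\| \tag{6}$$
holds for all $l,y,y'$, whenever $u,u'$ lie in the span of $W$ and at most $s=k+\lambda^2/\epsilon^2+2$ normals. Indeed, for fixed vectors, concentration on the sphere [22] bounds the failure probability by $O(\exp(-\Omega(\epsilon^2\kappa^{C_3})))$. A net argument and a union bound involve only $nq^2(2m)^{O(s)}$ such events.

One consequence of (6) will be used twice. If $w\ne0$, $\theta>0$ and $\theta^2\ge2\epsilon$, then
$$\#\{y:\max_i\langle w,M_{l,y}\Pi_Va_i\rangle\ge\theta\|w\|\}\le4/\theta^2. \tag{7}$$
To see this, add the maximizing vectors for $j$ such values of $y$. By (6), this gives $j^2\theta^2\le2j+\epsilon j^2$.

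*Step 3: The data.* A *label* of a flat $T$ is a pair $(i,\gamma)$ with $1\le i\le m$ and $\gamma$ admissible on $T$. Put
$$Z_T=\operatorname{conv}\{(M_{l,\gamma(l)}a_i)_{l\in T}:(i,\gamma)\text{ a label}\},$$
$$\mathcal Q=\{z:(z^{[l]})_{l\in T}\in Z_T\text{ for all flats }T\}.$$
These sets can be constructed without knowing $c$. There are at most $n^4$ flats. Each $Z_T$ has at most $mq^{(D+1)^3}$ vertices and dimension $O(q^4\kappa^{C_3})$. All their facets can therefore be enumerated in time $\exp(\kappa^C)$.

The polytope $\mathcal Q$ contains every $Ra_i$, so it contains a neighborhood of $0$. The enumerated facets thus give a finite set $X$ with $X^*=\mathcal Q$ and $X\subseteq R(\mathcal P_0)$. Output the points of $g+X$. Since $\mathcal Q$ is bounded, $\operatorname{conv}(X)=\mathcal Q^*$. To prove $\lambda$-scattering, it remains to show that
$$\langle Rx,z\rangle\le1\qquad\text{for all }x\in\mathcal P_0\cap\lambda\mathcal B_2,\ z\in\mathcal Q. \tag{8}$$

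Fix such $x$ and $z$. Equality can occur in (8), so a small additive error is not acceptable. We will identify a slack $d_*\ge0$ and bound every error by a small multiple of it.

*Step 4: The slack is nearly constant across blocks.* Let $\mathcal L$ be spanned by $W$ and the normals with $\langle a_i,x\rangle>1-1/k$. While some normal has $|\langle x-\Pi_{\mathcal L}x,a_i\rangle|>\epsilon$, add it to $\mathcal L$. Each addition increases $\|\Pi_{\mathcal L}x\|^2$ by more than $\epsilon^2$, so there are at most $\lambda^2/\epsilon^2$ additions. At the end, $x'=x-\Pi_{\mathcal L}x$ satisfies
$$x'\perp\mathcal L,\qquad|\langle x',a_i\rangle|\le\epsilon\ \text{ for all }i. \tag{9}$$

Let $N_l$ be the least squares left inverse of $M_l|_{\mathcal L}$. By (6), $\|N_l\|\le2$. Also by (6), $N_lM_{l,y}a_i$ is within $4\epsilon$ of $\Pi_{\mathcal L}a_i$ if $y=c(l)$, and within $4\epsilon$ of $\Pi_Wa_i$ otherwise. Define
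$$u_l=N_lz^{[l]},\qquad\delta_l=1-\langle x,u_l\rangle .$$

For each flat $T$, fix a probability distribution $\mu_T$ on labels that represents $z$. If $a_i\in W$, the vector of the label does not depend on $\gamma$, and we take $\gamma=c|_T$. Call a label *true* if $\gamma=c|_T$ and *false* otherwise. Call it *tight* if it is true and $\langle a_i,x\rangle>1-1/k$. Let $m_T$ be the mass of the labels that are not tight.

Give a true label the cost $1-\langle x,a_i\rangle$, and a false label the cost $1-\langle x,\Pi_Wa_i\rangle$. Let $d_T$ be the mean cost under $\mu_T$. All costs are nonnegative, and by regularity false labels cost at least $1/2$. Hence $m_T\le kd_T$.

For $l\in T$, compare $\delta_l$ with $d_T$ label by label:

- A tight label contributes no error, because $N_lM_la_i=a_i$.
- A false label with $\gamma(l)=c(l)$ contributes at most $3\lambda$.
- Any other label contributes at most $5\lambda\epsilon$.

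For each false label, the second case occurs on at most a fraction $\epsilon$ of $T$. Therefore
$$\mathbb E_{l\in T}|\delta_l-d_T|\le8\lambda\epsilon\,m_T\le\sigma^2d_T .$$
By Markov's inequality, all but a fraction $\sigma$ of the points of $T$ satisfy
$$|\delta_l-d_T|\le\sigma d_T. \tag{10}$$

Choose $l,l'$ independently and uniformly, and then a uniform flat $T$ containing both. Both points satisfy (10) with probability at least $1-2\sigma$. Hence there is a point $l_*$ such that $d_*:=\delta_{l_*}\ge0$ and
$$|\delta_l-d_*|\le3\sigma d_* \tag{11}$$
for all but a fraction $2\sigma$ of the points $l$.

Call a flat *good* if at least half of its points satisfy (11). A good flat has a point satisfying both (10) and (11). Hence $d_T\le2d_*$ and $m_T\le2kd_*$ on good flats.

In a random flat through any fixed plane, the expected fraction of points violating (11) is at most $1/q+2\sigma n/(n-q^2)\le4\sigma$. Thus
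$$\text{a random flat through any fixed plane is good with probability at least }1-8\sigma. \tag{12}$$

*Step 5: Removing the exact part.* Put
$$u=u_{l_*},\qquad e=z-Ru,\qquad\varrho=12kd_* .$$
Then
$$\langle Rx,z\rangle=1-d_*+\langle Rx,e\rangle. \tag{13}$$

Let $w_T=\sum_{\text{tight}}\mu_T(i,\gamma)a_i\in\mathcal L$. For $l\in T$, both $\|z^{[l]}-M_lw_T\|$ and $\|u_l-w_T\|$ are at most $2m_T$. By (12), every $l$ lies on a good flat with $l_*$. Using that flat, we obtain
$$\|e^{[l]}\|\le6m_T\le\varrho\qquad\text{for every }l. \tag{14}$$
If $d_*=0$, then $e=0$ and (8) follows. Assume from now on that $d_*>0$.

On any good flat, $\|w_T-u\|\le\|w_T-u_l\|+\|N_le^{[l]}\|\le3\varrho$. We can therefore write, for $l$ in a good flat $T$,
$$e^{[l]}=M_lv_T+f_{T,l},\qquad f_{T,l}=\sum_{\text{false}}\mu_T(i,\gamma)M_{l,\gamma(l)}\Pi_Va_i, \tag{15}$$
where the false labels have total mass at most $\varrho$, and $v_T$ belongs to
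$$\mathcal V=\Big\{w+\sum_i\alpha_ia_i:\ w\in\mathcal L,\ \|w\|\le4\varrho,\ \alpha_i\ge0,\ \sum_i\alpha_i\le\varrho\Big\}.$$
By bilinearity, (6) applies to two vectors of $\mathcal V$ with error $O(\epsilon\varrho^2)$. It applies to one such vector and $\Pi_Va_i$ with error $O(\epsilon\varrho)$. Set $f_{T,l}=0$ on flats that are not good.

*Step 6: The false labels have little effect.* We claim that
$$\mathbb E_T\mathbb E_{l\in T}\|f_{T,l}\|^2\le\xi\varrho^2. \tag{16}$$

Suppose not. False labels rarely agree with $c$, so (6) gives $\mathbb E_{l\in T}\langle M_lv_T,f_{T,l}\rangle=O(\epsilon\varrho^2)$ on good flats. It follows that
$$\mathbb E_T\mathbb E_{l\in T}\langle e^{[l]},f_{T,l}\rangle\ge\xi\varrho^2/2.$$
Define
$$F(l,y)=\max_i\langle e^{[l]},M_{l,y}\Pi_Va_i\rangle\le2\varrho,\qquad \Lambda_l=\{y\ne c(l):F(l,y)\ge\xi\varrho/8\}.$$
By (7) and (14), $|\Lambda_l|\le256/\xi^2$. Expanding $f_{T,l}$ in the preceding lower bound gives
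$$\xi/2\le\xi/8+2\epsilon+2\,\mathbb E_T\max_\gamma\Pr_{l\in T}[\gamma(l)\in\Lambda_l].$$
The last expectation is therefore at least $\xi/8$.

Independently at each point, choose $\phi(l)$ uniformly from $\Lambda_l$, or from $\mathbb F_q$ if $\Lambda_l$ is empty. Restrict the maximizing polynomials to random lines in their flats. This shows that the expected line agreement of $\phi$ is at least $2\eta$, where $\eta=\xi^3/4096$. So the line agreement is at least $\eta$ with probability at least $\eta$.

Put $\xi_1=(\eta/2)^{C_0}/2$. The probability that some polynomial agrees with $\phi$ on at least $\xi_1n$ points with empty lists is at most
$$q^{(D+1)^t}\big(3/(\xi_1q)\big)^{\xi_1n}\le1/q<\eta .$$
By Lemma 3(a), there is consequently a polynomial $G$ with $G(l)\in\Lambda_l$ on at least a fraction $\xi_1$ of all points.

Since $G\ne c$, it violates a requirement, and the points of that requirement lie in some plane. In a random flat through this plane, the expected fraction of points with $G(l)\in\Lambda_l$ is at least $\xi_1/2$. By (12) and $8\sigma\le\xi_1/4$, this fraction is at least $\xi_1/4$ on some good flat $T$ through the plane.

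No label of this $T$ has $\gamma=G|_T$. Whenever $G(l)\ne c(l)$, equations (6) and (15) give
$$F(l,G(l))\le O(\epsilon\varrho)+2\mu_T\{\text{false labels with }\gamma(l)=G(l)\}.$$
The right side has average $O(\epsilon\varrho)$ over $T$. Hence $\xi\xi_1/32=O(\epsilon)$, contrary to the choice of $C_1$. This proves (16).

*Step 7: Exact containment.* For each $l$, let $v_l\in\mathcal V$ minimize $\|e^{[l]}-M_lv_l\|$. If $l,l'$ lie on a good flat $T$, then $\|M_{l'}(v_T-v_{l'})\|\le2\|f_{T,l'}\|$. By (6), replacing $M_{l'}$ with $M_l$ changes the squared norm by $O(\epsilon\varrho^2)$. Therefore
$$\|e^{[l]}-M_lv_{l'}\|^2=O\big(\|f_{T,l}\|^2+\|f_{T,l'}\|^2+\epsilon\varrho^2\big).$$
For arbitrary $l,l'$, the left side is $O(\varrho^2)$.

Average over $l,l',T$ as in Step 4, using (12) and (16). For some $l'$, we obtain $\|e-Rv_{l'}\|=O(\sqrt\xi\,\varrho)$. By (9), $|\langle x',v_{l'}\rangle|\le\epsilon\varrho$. Hence
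$$|\langle Rx',e\rangle|=O(\lambda\sqrt\xi\,\varrho).$$

For the remaining component of $x$, equations (6) and (14) give
$$\langle R\Pi_{\mathcal L}x,e\rangle=\mathbb E_l\langle x,N_le^{[l]}\rangle+O(\lambda\epsilon\varrho)=\mathbb E_l(d_*-\delta_l)+O(\lambda\epsilon\varrho).$$
Every term $|d_*-\delta_l|$ is at most $2\lambda\varrho$. Together with (11), this bounds the expression by $O(\lambda\sigma\varrho)$.

Altogether,
$$|\langle Rx,e\rangle|=O(\lambda k\sqrt\xi\,d_*)=O(\kappa^{-1/2}d_*),$$
which is at most $d_*$ because $\kappa\ge C$. Equation (13) now proves (8).

*Step 8: Decoding.* Suppose that $v$ satisfies (5). Then $\mathbb E_l\langle v^{[l]},M_l\Pi_Va_i\rangle\ge1/\kappa$ and $\mathbb E_l\|v^{[l]}\|^2=1$. Blocks with $\|v^{[l]}\|>8\kappa$ contribute at most $1/(4\kappa)$ to the first average. So a fraction $\Omega(\kappa^{-2})$ of the blocks have $\|v^{[l]}\|\le8\kappa$ and inner product at least $1/(4\kappa)$.

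For each block with $\|v^{[l]}\|\le8\kappa$, list the values $y$ with $\max_j\langle v^{[l]},M_{l,y}\Pi_Va_j\rangle\ge1/(4\kappa)$. By (7), each list has $O(\kappa^4)$ entries. Select a random entry from each nonempty list, and an arbitrary value elsewhere. The resulting function has agreement $\Omega(\kappa^{-6})$ with $c$, with probability $\Omega(\kappa^{-6})$. Repetition and Lemma 3(b) produce a list containing $c$, which is recognized by checking the formula. □

**Corollary 2.** *A Polylogarithmic Margin Does Not Help: Let $\mathcal P_r$ be $(\lambda,k)$-regular, with $\lambda$, $k$ and $\log m$ polylogarithmic in $r$. Fix $A>0$. Unless NP has randomized quasi-polynomial algorithms, no algorithm quasi-polynomial in $N$ finds a unit $v\in V$ with*
$$\max_i\langle v,\mathbf H_ga_i\rangle\ge(\log r)^{-A}$$
*on all $\lambda$-scattered inputs whose mixing matrix is orthogonal and fixes $g$.*

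*Proof.* Apply Theorem 2 with $\kappa$ a sufficiently large power of $\log r$. □

For tangential polytopes and $\lambda>1$, these inputs are sufficiently scattered by Lemma 1(b). By (1), they determine every facet exactly, although even weak recovery is hard.

## 5. EXAMPLES

Regularity follows from a simple criterion. Suppose that each normal has inner product greater than $1/(8\lambda^2)$ with at most $\Delta$ normals, counting itself. If $j$ normals satisfy $\langle a_i,x\rangle>1/2$ for some $\|x\|\le\lambda$, adding them gives
$$j^2/4\le\lambda^2\big(j\Delta+j^2/(8\lambda^2)\big).$$
Hence $j\le8\lambda^2\Delta$, and the first part of Definition 3.3 holds with $k=8\lambda^2\Delta$.

The antisparse polytope $\mathcal B_\infty$, the nonnegative antisparse polytope $[0,1]^r$ and the nonnegative sparse polytope $\mathcal B_1\cap\Re^r_+$ are tangential, with $\Delta=1$. Their normals either lie in $W$ or have projections of length at most $r^{-1/2}$ on it. Both corollaries apply to them.

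The $n$th Cartesian power of a fixed polytope has bounded $\Delta$, and its normals have projections of length at most $n^{-1/2}$ on $W$. Theorem 2 therefore covers these powers too. They include latent vectors made of many copies of the mixed signed and sparse nonnegative block in [1, Section 5].

The sparse polytope $\mathcal B_1$ has $2^r$ facets, so Theorem 2 does not apply. Corollary 1(a) does, and NP-hardness can be shown directly. For $r=2n$, its normals are the vertices of a product of $n$ squares inscribed in circles of radius $n^{-1/2}$. Complete each square to a regular octagon, and let the two inscribed squares represent the values of a Boolean variable. Impose the octagon inequalities, together with (2) for each of the at most $4^3$ vertex combinations violating a clause. If the formula has a unique solution, the remaining unit vectors are exactly a rotated copy of the normals. Lemma 1(c) gives a sufficiently scattered instance of polynomial size whose factorization reveals the solution.

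## 6. CONCLUSION

Strong and sufficient scattering select the same tangential polytopes as identifiable, but their computational costs differ. Strong scattering allows an exponent of $N$ that is independent of the dimension. Under rETH, sufficient scattering forces an exponent proportional to the dimension, whichever polytope is chosen. For the regular polytopes of Corollary 2, even a polylogarithmic enlargement of the MVIE leaves weak recovery hard.

These are worst-case statements under standard complexity assumptions, and they do not concern data drawn from a particular distribution. They show that a general efficiency guarantee for PMF needs assumptions beyond those that give identifiability, such as a statistical model for the latent vectors or much stronger scattering.
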